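# Traffic Light Control at Fixed Load: Near-Optimal Zones for Bounded Trips and Intractable Greenwaves for Long Trips

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep reinforcement learning is applied to traffic lights because dynamic programming does not scale. We ask whether any scalable controller can approach the optimum of a large road network. The cost is the long-run average number of vehicles in a discrete model with random arrivals, random turns, yellow phases and unbounded queues. Suppose that the network has bounded density in the plane, spare capacity bounded below at every light, and bounded expected trip lengths. We prove that non-communicating zones of size polynomial in $1/\delta$, sharing only a clock, come within $\delta$ per lane of the best centralized policy. The controllers and a matching lower bound are computed in time linear in the network size and exponential in a power of $1/\delta$. Given fixed-time plans with that spare capacity, the controllers can be learned from passive observations. If either the trip bound or the geometric assumption is dropped, no polynomial-time approximation scheme exists unless P = NP. With long winding roads, it is NP-hard even to distinguish networks that admit a cheap greenwave from networks in which every policy causes a constant average delay per lane.

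## I. Introduction

The state and action spaces of a signalized road network grow exponentially with its size. Zhu, Liu, Borst and Walid [1], following [2], therefore turn to deep reinforcement learning (DRL). They observe greenwaves in the learned policies and study the optimality of greenwaves in a deterministic fluid model of one avenue. For the stochastic network they have no computable benchmark, so they judge the learned policy qualitatively. They propose two further problems: to treat random arrivals and departures throughout a network, and to find locality properties that support distributed control.

A basic question lies behind both problems. Can a large stochastic network be controlled almost optimally with a bounded amount of computation and information per intersection?

The usual locality arguments do not answer it. The long-run cost has no discount to weaken distant effects, vehicles and lights are discrete, and queues are unbounded. Good signal patterns can also be rigid. If a pattern has no unused green time, an extra vehicle may lengthen a queue forever.

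We show that the answer depends on trip length. Our contributions are as follows.

- For networks of bounded density in the plane, with spare capacity bounded below and bounded expected trip lengths, we give a decentralized linear-time approximation scheme (Theorem 1). It applies to the exact discrete model, with no fluid or heavy-traffic limit. It also supplies a benchmark for any learned policy.
- Under the same assumptions, and given suitable fixed-time plans, the scheme can be learned passively. The number of observations per lane is logarithmic in the network size (Theorem 2).
- Unless P = NP, neither the trip bound nor the geometry can be dropped, and the running time cannot be polynomial in the accuracy (Theorem 3). This holds for the four-state lights of [1]. With long trips, the obstruction is the coordination of greenwaves.

Section II reviews related works and Section III describes the model. Section IV gives the algorithm, Section V states the guarantees, and Section VI concludes. The proofs are in the appendix.

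## II. Related Works

### A. Conventional Methods

MAXBAND [3] optimizes within a family of fixed-time plans. Max-pressure control [4] is local and guarantees stability in its model, but not near-optimal delay. Hofri and Ross [5] study the optimal control of two queues with setup times. For networks with changeover times, Bertsimas and Niño-Mora [6] give lower bounds and heuristic policies. Papadimitriou and Tsitsiklis [7] prove that exact optimal control of general closed queueing networks is EXP-complete.

Locality is better understood in convex models. Hu et al. [8] bound the difference between the first inputs of local and centralized predictive signal controllers. Zhou and Matias [9] obtain size-independent guarantees for distributed linear-quadratic control.

### B. Reinforcement Learning Methods

Qu, Wierman and Li [10] use discounting to localize the Q-function of a networked decision process. For average reward, Qu et al. [11] assume weak interactions and reach approximate stationary points among local policies. Chakraborty et al. [12] refine the interaction condition. Zhang et al. [13] compare local policies with the centralized optimum, for a discounted, entropy-regularized objective with finite local states and bounded interactions. These are the closest earlier results that we know. None covers the undiscounted optimum of a signalized queueing network.

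Our proof borrows several classical ideas: shifted partitions [14], a reflection-map estimate in the spirit of [15], the passage from a local energy inequality to higher integrability [16], and the coupling of random walks [17]. The main new step is Proposition 1. It shows that a network can rejoin an optimal trajectory at a small cost per lane, uniformly in the network size, even if that trajectory has no spare green time.

## III. Model Description and Problem Formulation

### A. Model for Multiple Traffic Lights

There are $N$ lanes, each belonging to one intersection. Each intersection has a light with finitely many states. A state gives green to some lanes of that intersection and has a set of permitted successors. The *four-state light* of [1] either stays or advances modulo 4. State 0 serves one group of lanes, state 2 serves the other, and the odd states serve none.

Let $X_e(t)$ be the number of vehicles in lane $e$ at the start of slot $t$. If the lane is green and nonempty, one vehicle crosses. It independently enters lane $f$ with probability $P_{ef}$, or leaves with probability $P_{e0}=1-\sum_fP_{ef}$. External arrivals $A_e(t)$ are independent Bernoulli variables with mean $\alpha_e$. Thus

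$$X_e(t+1)=X_e(t)+A_e(t)+(\text{vehicles routed to }e)-(\text{vehicles crossing at }e).\tag{1}$$

The lane flows solve

$$\lambda=\alpha+P^{\mathsf T}\lambda.\tag{2}$$

Travel times can be modeled by chains of always-green lanes, and geometric crossing times by $P_{ee}>0$.

### B. Assumptions

Fix an integer $\Delta\ge4$.

- **(A1) Geometry.** Intersections are points of the plane, and every unit square contains at most $\Delta$ lanes. If $P_{ef}>0$, the maximum-norm distance $d(e,f)$ between the two intersections is at most 1. Overpasses are allowed.
- **(A2) Bounded trips.** From any lane, a vehicle makes at most $\Delta$ crossings in expectation before leaving.
- **(A3) Lights.** Each light has at most $\Delta$ states and can go from any state to any state in exactly $\Delta$ steps.
- **(A4) Spare capacity.** From every state, each light has a given *fixed-time plan*. Under it, each of its lanes $e$ is green in at least $(\lambda_e+1/\Delta)n-\Delta$ of any $n$ consecutive slots.

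For a four-state light, suppose that the largest flows of its two groups sum to at most $1-\varepsilon$. Then (A3) and (A4) hold with $\Delta=O(1/\varepsilon)$. Indeed, take $k=\lceil8/\varepsilon\rceil$ and give a group with largest flow $\lambda'$ a green period of $\lceil(\lambda'+\varepsilon/4)k\rceil$ slots. The resulting cycle has length at most $k$.

### C. Objective Function

A policy chooses the light states for slot $t+1$ from the history up to the start of slot $t$. It may be centralized and randomized. Write $|x|=\sum_ex_e$. For an initially empty network, define

$$J(\pi)=\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E|X(s)|,\qquad J^*=\inf_\pi J(\pi).\tag{3}$$

This is the average queue length criterion of the appendix of [1]. The discounted quadratic cost used there for training is not treated here.

If $J(\pi)<\infty$, then $\mathbb E|X(t)|=o(t)$ along a subsequence, so crossings occur at total rate $|\lambda|$ along it. Hence $J^*\ge|\lambda|$. A vehicle *waits* in a slot if it is present and does not cross. The difference $J-|\lambda|$ measures waiting.

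## IV. Zone Control Algorithm

Throughout, $c$ and $C$ are positive constants that depend only on $\Delta$ and may change from line to line. The algorithm has one integer parameter $T$. Put

$$T_s=\lceil T^{1-\beta}\rceil,\qquad \sigma=T^{1-2\beta},$$

where $\beta=\beta(\Delta)\in(0,1/200]$ is fixed in Appendix C.

An *episode* is a *free phase* of $T$ slots followed by a *fixed-time phase* of $T_s$ slots. The lights are *$\sigma$-fair* in an episode if they follow their fixed-time plans in the second phase and, within the free phase,

$$\text{each lane }e\text{ is green in at least }\lambda_en-\sigma\text{ of any }n\text{ consecutive slots}.\tag{4}$$

This restricts each light separately, and it can always be met by (A4).

**Algorithm 1: Zone control**

1. Cut the plane into squares of side $T^2$, called zones. Shift the squares so that at most $CN/T^2$ lanes can send a vehicle to another zone.
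2. Form an isolated model of each zone. It receives no vehicles from other zones and deletes those that leave.
3. By backward induction, find a $\sigma$-fair policy that minimizes the expected cost of one episode in each zone model, from every initial state.
4. At the start of each episode, copy the actual state of each zone into its model.
5. During the episode, set the lights by the policy of line 3. Update each model with the arrivals and turns observed in its zone.

The shift in line 1 exists by averaging and is found by counting. In (4), any approximation of $\lambda_e$ within $C/T$ may be used.

For a zone $Z$, let $V_T^Z$ be the minimum of $\sum_{t<T}\mathbb E|X(t)|$ in its model. Here the queues start empty, the initial lights are chosen freely, and fairness is not required. Define $V_T$ in the same way for the whole network, and put

$$\underline J=\frac1T\sum_ZV_T^Z.$$

## V. Performance Guarantees

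### A. Near-Optimality for Bounded Trips

**Theorem 1.** For each $\Delta$ there is a constant $C_0$ with the following property. Let $0<\delta<1/2$ and $T=\lceil\delta^{-C_0}\rceil$. Every network satisfying (A1)–(A4) obeys

$$\underline J\le V_T/T\le J^*\le J(\text{Algorithm 1})\le\underline J+\delta N.\tag{5}$$

Computing $\underline J$ and all zone policies takes $N\exp(\delta^{-C})$ arithmetic operations.

If the mean lane flow is at least $1/\Delta$, the algorithm is within a factor $1+\Delta\delta$ of optimal. By (5), episodes that start empty and have a length independent of $N$ determine the optimal long-run cost to within $\delta$ per lane.

### B. Learning from Passive Observations

**Theorem 2.** Assume (A1)–(A4). Suppose that the map, the lights, their fixed-time plans and $\Delta$ are known, while $\alpha$ and $P$ are unknown. Let $0<\zeta<1/2$ and $k=\lceil\delta^{-C}\log(N/\zeta)\rceil$. Under any existing controller, record $k$ slots of arrivals and the first $k$ crossings at each lane of positive flow. With probability at least $1-\zeta$, Algorithm 1 built from the empirical frequencies has cost at most $J^*+\delta N$.

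### C. Limits of Scalability

Call a policy a *greenwave* if no vehicle waits after its first crossing.

**Theorem 3.** There are absolute constants $\Delta$ and $\delta_0>0$ for which the following problems are NP-hard. All lights are four-state lights, and (A3) and (A4) hold.

(a) Given (A1) but not (A2), and for any fixed $\gamma\in(0,1)$: distinguish networks having a greenwave with $J\le|\lambda|+N^\gamma$ from networks with $J^*\ge|\lambda|+\delta_0N$.

(b) Given (A2) but not (A1): approximate $J^*$ within $\delta_0N$. This holds even if each trip has two crossings and each light has at most three neighbors.

(c) Given both (A1) and (A2): approximate $J^*$ within $\delta N$ for $\delta=\delta_0/N^2$.

The networks in (a) have winding roads, overpasses and single-track stretches.

## VI. Conclusion

Under (A1)–(A4), near-optimal traffic light control is local, computable in linear time, and learnable from passive observations. With long trips, approximation can become NP-hard even in the plane. The constants in the positive results are far too large for direct use, and we make no claim about the convergence of a particular DRL method. Three cases remain open: straight avenues and grids with through trips of unbounded length, quadratic costs, and finite lane storage.

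## Appendix

### A. Preliminaries

Parts A–D assume (A1)–(A4) and take $T$ sufficiently large in terms of $\Delta$.

Let $H=\sum_{i\ge0}(P^{\mathsf T})^i$. A vehicle survives $2\Delta$ crossings with probability at most $1/2$, and it travels distance at most $i$ in $i$ crossings. Hence $H_{ef}\le Ce^{-cd(e,f)}$, and the row and column sums of $H$ are at most a constant $\Lambda$. There is also an integer $R=O(\log T)$ such that

$$\sum_{i\ge R}(P^{\mathsf T})^i\ \text{ has row and column sums at most }1/T.\tag{6}$$

Let $D_e(t)$ count the crossings at $e$ before slot $t$. By (1),

$$X(t)=X(0)+(I-P^{\mathsf T})(\lambda t-D(t))+M(t),\tag{7}$$

where each $M_e$ is a martingale with increments bounded by $C$.

For a time interval $W$, let $\operatorname{osc}_W$ denote the maximum minus the minimum over $W$. A queue changes by at most $C$ per slot. If its oscillation is $o$, it is therefore at least $o/2$ at $co$ or more times in $W$. Thus

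$$(\operatorname{osc}_WX_e)^2\le C\sum_{t\in W}X_e(t).\tag{8}$$

Multiplying (7) by $H$ bounds the *irregularity* of a lane:

$$I_e(W):=\operatorname{osc}_W\big(D_e(t)-\lambda_et\big)\le\sum_fH_{ef}\operatorname{osc}_WX_f+\operatorname{osc}_W(HM)_e.\tag{9}$$

For comparison arguments we use *relaxed* policies. These may add vehicles at the start of a slot and hold vehicles at green lights. They may also use private randomness and all past noise.

**Lemma 1.** Over a finite horizon, relaxed policies have the same optimal cost as ordinary ones. This remains true under any restriction on the light sequences.

*Proof.* Let $\mathbf 1_e$ be a unit vector, with $\mathbf 1_0=0$. Call a function $v$ *monotone* if, for all $x$ and $e$,

$$v(x+\mathbf 1_e)\ge v(x),\qquad v(x+\mathbf 1_e)\ge\sum_fP_{ef}\,v(x+\mathbf 1_f),$$

where the sum includes $f=0$. The function $|x|$ is monotone. Sums and minima of monotone functions are monotone.

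Fix the green lanes and a monotone $v$. Let $x'$ be the random successor of $x$, and put $\bar v(x)=\mathbb Ev(x')$ and $g(e)=\mathbb Ev(x'+\mathbf 1_e)$. Then $g(e)\ge(Pg)(e)\ge g(0)=\bar v(x)$. An extra vehicle at $e$ either stays or crosses, so $\bar v(x+\mathbf 1_e)$ equals $g(e)$ or $(Pg)(e)$. Consequently

$$\bar v(x+\mathbf 1_e)\ge(Pg)(e)\ge\sum_fP_{ef}\,\bar v(x+\mathbf 1_f),$$

and $\bar v$ is monotone.

Include the light history in the state. By backward induction, every optimal cost-to-go is monotone. The first inequality shows that adding never helps, and the second shows that holding never helps. ∎

Our relaxed policies simulate an ordinary *reference* network $Y$. Unless stated otherwise, both networks use the same arrivals and the same destination variable for each lane and slot. We use three devices.

- *Copying.* A light shows the same state as in the reference and releases a vehicle exactly when the reference does.
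- *Pacing.* A light follows its fixed-time plan, and lane $e$ is assigned a possibly varying rate in $[0,\lambda_e+1/\Delta]$. The lane releases a vehicle in each green slot in which it is behind the cumulative assignment. Applying (A4) from the last time it was not behind shows that it stays within $\Delta+1$ of the assignment.
- *Topping up.* We add just enough vehicles to keep $X_e$ at or above a stated floor, which makes the prescribed releases possible. Let $X^\circ$ be the right side of (7). The total added at $e$ is the running maximum of $(\text{floor}-X_e^\circ)^+$.

**Remark 1.** Suppose that the floor is $Y$ and that each light either copies or holds all its vehicles. Then in each slot, $|X-Y|$ increases by at most the number of non-copying lanes.

### B. Stability Condition

**Lemma 2.** Start the network empty. If the lights are $2\sigma$-fair in every episode, then $\mathbb EX_e^2\le C$ for every lane at the start of every episode. If they always follow their fixed-time plans, this holds at all times.

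*Proof.* Fix the time $t_0$ in question. Let $\omega(s)$ count the fixed-time slots in $[s,t_0)$, let $\nu(s)$ count the free phases that meet this interval, and put $g=\omega/(\Delta\Lambda)$. Since $\omega\ge T_s\nu$, we have $(2\sigma+\Delta)\nu\le g/2$. So for $s\le t\le t_0$, the number of green slots of lane $e$ in $[s,t)$ is at least

$$\lambda_e(t-s)+\Lambda\big(g(s)-g(t)\big)-\Delta-g(s)/2.$$

Put $w=HX$, and let $u$ be the vector of row sums of $H$. Then $w=X+P^{\mathsf T}w$, $u_e=1+(P^{\mathsf T}u)_e\le\Lambda$, and $w(t)=\lambda t-D(t)+HM(t)$. Define

$$m_e=\max_{t\le t_0}\,[w_e(t)-u_eg(t)],\qquad \xi_e=\max_{s\le t\le t_0}\,[(HM)_e(t)-(HM)_e(s)-g(s)/2].$$

Given $t$, let $s\le t$ be the last time with $X_e(s)=0$. Then $w_e(s)\le(P^{\mathsf T}m)_e+(u_e-1)g(s)$, and the lane uses every green slot strictly between $s$ and $t$. Combining these facts gives

$$w_e(t)-u_eg(t)\le(P^{\mathsf T}m)_e+1+\Delta+\xi_e.$$

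Maximize over $t$ and multiply by $H$. This yields $X_e(t_0)\le m_e\le\sum_fH_{ef}(1+\Delta+\xi_f)$.

Write $n=t_0-s$. We have $\omega(s)=n$ if $n\le T_s$, and $\omega(s)\ge nT^{-\beta}/2$ otherwise. In both cases $\omega(s)\ge n^{2/3}$. Azuma's maximal inequality now gives

$$\mathbb P(\xi_e>x)\le\sum_{n\ge1}\exp\big(-c(x+n^{2/3})^2/n\big)\le Ce^{-c\sqrt x}.$$

Thus $\mathbb E\xi_e^2\le C$, and the lemma follows. ∎

In particular, $V_T\le CNT$.

### C. Queue Evolution under an Optimal Policy

An optimal policy might neglect a few lanes for the benefit of the others. The bound $V_T\le CNT$ is not quite strong enough to make such lanes negligible. We improve it through a local inequality.

Fix a horizon $T_1\le T$. Let $Y$ follow a deterministic Markov policy that is optimal for this horizon from every state and time. Fix a point $z$, and put

$$R_0=T^{1/6},\qquad d_e=d(e,z),\qquad \phi_e=e^{-d_e/R_0},\qquad \|y\|^2=\sum_e\phi_ey_e^2.$$

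By (A1), $\sum_e\phi_e\le CR_0^2$ and $\sum_e\phi_ee^{-cd(e,f)}\le C\phi_f$.

**Lemma 3.** Let $Y(0)=y$, with any initial lights, and let $Q_e=\sum_{t<T_1}Y_e(t)$. Then

$$\sum_e\phi_e\,\mathbb EQ_e\le C\big(\|y\|^2+T^{1.9}\big).\tag{10}$$

*Proof.* We compare $Y$ with a relaxed policy that uses the fixed-time plans in a slowly growing square around $z$.

*The comparison policy.* Let $n=\lceil T^{7/8}\rceil$ and $k=\lceil T/n\rceil$. Draw an independent exponential variable $\rho$ with mean $R_0$, and put $\theta(s)=\lceil n(s-\rho)^+\rceil$. Lane $e$ copies, with floor $Y_e$, until time $\theta(d_e)$. From then on it is paced, with floor 1.

At time $\theta(d_e+R)$, record the content $s_e$ of lane $e$. From then on, schedule its removal at rate $\kappa=1/(\Delta\Lambda)$ until a total of $s_e$ has been scheduled. Let $m_e(t)\in[0,\kappa]$ be the amount scheduled in slot $t$. The pacing rates are $\lambda+h(t)$, where

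$$h=\sum_{i<R}(P^{\mathsf T})^im.$$

The vector $h$ is supported on paced lanes, and $h_e\le1/\Delta$. Moreover, $(I-P^{\mathsf T})h=m-(P^{\mathsf T})^Rm$. By (6), the last term contributes at most 1 to each lane over the whole horizon.

*The cost of one lane.* Let $W_e=[\theta(d_e-1),\theta(d_e+R)]\cap[0,T_1)$. Before $W_e$, lane $e$ and all lanes feeding it copy, so $X_e=Y_e$.

On any subinterval of $W_e$, the releases of a lane $f$ differ from the sum of $\lambda_f+h_f$ by at most $C+I_f(W_e)$, where $I_f$ refers to the reference. Equations (7) and (9) and the topping-up formula give

$$X_e(t)\le Y_e(t)+C\mu_e+C\sum_fe^{-cd(e,f)}\operatorname{osc}_{W_e}Y_f\qquad(t\in W_e).\tag{11}$$

Here $\mu_e\ge1$ collects the martingale maxima over the horizon. By Doob's inequality, $\mathbb E[\mu_e^2\mid\rho]\le CT$.

After $W_e$, lane $e$ and all its feeders are paced. Therefore

$$X_e(t)\le\big(s_e-\kappa(t-\theta(d_e+R))\big)^++C\mu_e,$$

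and the remaining cost of the lane is at most $Cs_e^2+CT\mu_e$.

We now bound the cost of lane $e$ minus its reference cost $Q_e$. There are three cases.

1. If $\rho<d_e-1-k$, the difference is zero.
2. If $\rho\ge d_e+R$, then $s_e\le y_e+1$. The difference is at most $-Q_e+Cy_e^2+CT\mu_e$. This case has probability between $\phi_e/2$ and $\phi_e$.
3. The remaining case has probability at most $C(k+R)\phi_e/R_0$. We have $|W_e|\le\min(T,CRn)$, and (8) and (11) bound $s_e^2$. The difference is at most

$$CRn\sum_fe^{-cd(e,f)}\operatorname{osc}_{W_e}Y_f+C\Big(y_e^2+\sum_fe^{-cd(e,f)}Q_f+\mu_e^2+T\mu_e\Big).\tag{12}$$

*Summation.* Cover the horizon by the $k$ pieces $[jn,(j+1)n]\cap[0,T_1)$. By (8) and Cauchy–Schwarz, the oscillations of $Y_f$ on these pieces sum to at most $C\sqrt{kQ_f}$.

In case 3, a given piece meets $W_e$ only when $\rho$ lies in an interval of length $R+3$. This has probability at most $CR\phi_e/R_0$. Write $S$ for the left side of (10). Since $\rho$ is independent of $Y$, the first terms of (12) have total expectation at most

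$$\frac{CR^2n\sqrt k}{R_0}\sum_f\phi_f\,\mathbb E\sqrt{Q_f}\le\frac S8+CR^4n^2k.$$

By Lemma 1, the comparison policy cannot beat $Y$. Summing all cases gives

$$0\le-\frac S2+\frac S8+\frac{C(k+R)}{R_0}S+C\|y\|^2+CR^4T^{15/8}+CT^{3/2}R_0^2.$$

Now $(k+R)/R_0\to0$, and the last two terms are $O(T^{1.9})$. ∎

**Lemma 4.** Suppose that $Y(0)=0$. Then $\mathbb E|Y(T_1)|\le CN\log T$. Moreover, there is $\eta=\eta(\Delta)\in(0,1]$ such that for $y\ge4T^{0.95}$,

$$\sum_e\mathbb P\Big(\max_{t<T_1}Y_e(t)\ge y\Big)\le\frac{CNT}{y^2}\Big(\frac{T^{0.95}}y\Big)^{\eta}.\tag{13}$$

*Proof.* Let $\bar m(t)$ be the average of $\mathbb E|Y(s)|$ over $t\le s<T_1$. At time $t$, one could set aside all present vehicles and serve later arrivals by the fixed-time plans. Lemmas 1 and 2 therefore give $\bar m(t)\le\mathbb E|Y(t)|+CN$. It follows that

$$\bar m(0)\le CN,\qquad \bar m(t+1)\le\bar m(t)+\frac{CN}{T_1-t-1}.$$

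Thus $\mathbb E|Y(T_1-1)|\le CN\log T$. One more slot adds at most $N$ vehicles.

For (13), put $r_i=4^iT^{0.95}$, and let $\tau_i$ be the first time that $\|Y\|\ge r_i$. Let $G_i$ be the expectation of $\sum_{\tau_i\le t<T_1}\sum_e\phi_eY_e(t)$. The norm changes by at most $CR_0\le r_0$ per slot, so $\|Y(\tau_i)\|\le2r_i$. Applying Lemma 3 at time $\tau_i$ gives

$$G_i\le Cr_i^2\,\mathbb P(\tau_i<T_1).$$

If $\tau_{i+1}<T_1$, then $\|Y(\tau_{i+1}-1)-Y(\tau_i)\|\ge r_i$. By (8),

$$G_i-G_{i+1}\ge cr_i^2\,\mathbb P(\tau_{i+1}<T_1)\ge cG_{i+1}.$$

Hence $G_i\le4^{-\eta i}G_0$ for some $\eta\in(0,1]$.

Take the largest $i$ with $4r_i\le y$. A lane that reaches $y$ spends at least $cy$ slots at or above $y/2$. If $d_e\le R_0$, then $\|Y\|\ge y/4$ in these slots, so none of them precedes $\tau_i$. Therefore

$$cy^2\sum_{e:\,d_e\le R_0}\mathbb P\big(\max_{t<T_1} Y_e(t)\ge y\big)\le G_i\le C(T^{0.95}/y)^\eta G_0.$$

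Sum over $z\in R_0\mathbb Z^2$. The weights of each lane sum to at most $C$, so the values $G_0$ sum to at most $CT\bar m(0)\le CNT$. ∎

We now fix $\beta=\eta/200$.

### D. Near-Optimality of the Zone Policy

**Proposition 1.** From any state with queue vector $x$, some $(\sigma/2)$-fair policy has expected episode cost at most

$$V_T+CT^{1-\beta}(\log T)\Big(N+\sum_ex_e^2\Big).$$

*Proof.* By Lemma 1, a relaxed policy suffices. It will copy an optimal reference that starts empty. The vehicles already present must then be removed without disturbing most lights. To do this, we first concentrate the excess in a few lanes and then serve it there. Put

$$a=\lceil T^{1/56}\rceil,\qquad B=\lceil T^{1/7}\rceil,\qquad T_1=T-a-\Delta.$$

*Step 1: clear the old vehicles.* For $a$ slots, use the fixed-time plans and release only the initially present vehicles, in first-come order.

Suppose that this continued forever, and let $n_e$ be the total number of their visits to $e$. Their routes are independent, so $\mathbb En_e^2\le(Hx)_e^2+C(Hx)_e$. By (A4), each visit to $e$ lasts at most $\Delta(n_e+\Delta)$ slots. The total expected time that old vehicles spend in the network is thus at most $C\sum_ex_e^2$. Their number never increases, so in expectation at most $C\sum_ex_e^2/a$ remain after $a$ slots. Set these aside for the rest of the episode.

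Next, hold all vehicles for $\Delta$ slots and steer the lights to the initial states that attain $V_{T_1}$. Reset the clock and start the optimal reference $Y$ from empty. Its cost is $V_{T_1}\le V_T$. The excess $b=X-Y$ consists of the held arrivals, so $b_e(0)\le2a$ and $\mathbb Eb_e(0)\le2a\alpha_e$.

*Step 2: concentrate the excess.* All lights copy. Let $p=B^{-3}$ and $\tau=B^6$. Before time $\tau$, call lane $e$ *active* while $0<b_e<B$. At an active lane, with probability $p$, draw the reference arrival $A'_e(t)$ independently of the actual arrival. Otherwise let the two be equal. Each network still has the correct arrival law.

The process $b_e$ is a martingale in $[0,B]$. While active, its increments have variance $2p\alpha_e(1-\alpha_e)$. Also $\mathbb Eb_e(\tau)^2\le2aB\alpha_e$, and $1-\alpha_e\ge1/\Delta$ by (A4). The expected number of active slots is therefore at most $CaB/p$. Hence

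$$\mathbb E\big[b_e(\tau)\,\mathbf 1\{b_e(\tau)<B\}\big]\le B\cdot\frac{CaB}{p\tau}=\frac{Ca}B.\tag{14}$$

Call $e$ a *pile* if $b_e(\tau)=B$. We need piles to be unlikely even conditionally on the reference. Let $\mathcal G$ contain all the reference noise. The two arrivals of a slot are exchangeable, so we may generate $\mathcal G$ first and resample the actual arrivals instead.

Given $\mathcal G$, the drift of $b_e$ in an active slot is $p(\alpha_e-A'_e(t))$. The active slots form an initial interval. Thus

$$\mathbb P(e\text{ is a pile}\mid\mathcal G)\le\frac{2a+\chi_e}B,\qquad \chi_e=p\max_{t\le\tau}\Big|\sum_{s<t}(\alpha_e-A_e'(s))\Big|.\tag{15}$$

By Doob's inequality, $\mathbb E\chi_e^2\le p^2\tau=1$.

*Step 3: serve the piles.* Let $F=\lceil\Delta\Lambda B\rceil$. Since $V_{T_1}\le CNT$, there is a deterministic interval $W=[t_1,t_1+F]\subset[\tau,T^{13/14}]$ on which the expected reference cost is at most $CNB^{3/2}$. By (8) and (9),

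$$\sum_e\mathbb EI_e(W)^2\le CNB^{3/2}.$$

Continue copying until $t_1$. Let $U$ be the set of lanes within distance $R$ of a pile. By (15), $\mathbb P(e\in U\mid\mathcal G)$ has $L^2$ norm at most $CR^2a/B$. Since $I_e(W)$ is $\mathcal G$-measurable, Cauchy–Schwarz gives

$$\mathbb E\sum_{e\in U}\big(I_e(W)+\sqrt B\big)\le CR^2aB^{-1/4}N\le CNT^{-1/56}\log^2T.\tag{16}$$

Let $q$ equal $B$ on piles and 0 elsewhere, and put $h=\sum_{i<R}(P^{\mathsf T})^iq$. For $F$ slots, pace the lanes of $U$ at rates $\lambda_e+h_e/F$, with floor $Y_e+1$. This is allowed because $h_e\le\Lambda B$. All other lanes copy, with floor $Y_e$. Subtracting (7) for the two networks gives

$$(X^\circ-Y)(t_1+s)=b(\tau)-\frac sF\big(q-(P^{\mathsf T})^Rq\big)+\mathrm{err}(s),\qquad0\le s\le F.$$

The error comes from the irregularities and pacing errors in $U$, and from routing martingales within distance 1 of $U$. So $\mathbb E\sum_e\max_s|\mathrm{err}_e(s)|$ is at most a constant times the bound in (16).

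Apart from the error, the right side is nonnegative, because $b(\tau)\ge q$. The added vehicles therefore obey the same bound. By (6) and (14), the expected total excess at time $t_1+F$ is at most $CNT^{-1/56}\log^2T$. Before that time it is at most $CaN$.

*Step 4: resume copying.* From now on the floor is $Y$. Each light of $U$ holds its vehicles, picks a uniformly random state, and goes there in $\Delta$ slots. If it then agrees with the reference light, it resumes copying. Otherwise it tries again.

The reference is independent of these choices, so each attempt succeeds with probability at least $1/\Delta$. By Remark 1, this step increases the expected excess by at most $C\,\mathbb E|U|$, which (16) covers.

*Step 5: enforce fairness.* Regard the process of Steps 2–4 as a new reference and copy it, with one exception. A light *defects* as soon as one of the following occurs:

- one of its lanes has $|D_e(t)-\lambda_et|>\sigma/8$ in the original reference $Y$;
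- it has spent $B$ slots in Step 4.

After defecting, it follows its fixed-time plan and holds all its vehicles. Before defecting, it differs from $Y$ in at most $a+\Delta+F+B$ slots of the episode, counting Step 1. Its shortfall in (4) is therefore at most $\sigma/4+CB\le\sigma/2$.

For the reference, $D(t)-\lambda t=HM(t)-HY(t)$. By (6), defection of the first kind requires either a martingale deviation of $\sigma/20$ or a queue of size $\sigma/(20\Lambda)$ within distance $R$. Azuma's inequality and (13) bound the expected number of defections by

$$CNe^{-cB}+CR^2N\,T^{-1+4\beta-\eta(0.05-2\beta)}\le CNT^{-1-4\beta}\log^2T.$$

By Remark 1, defections add at most $CNT^{-4\beta}\log^2T$ to the expected excess.

*Step 6: finish the episode.* In the last $T_s$ slots, set aside all present vehicles and serve new arrivals by the fixed-time plans. By Lemmas 2 and 4, each such slot costs at most $CN\log T$, apart from the old vehicles of Step 1.

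In total, the expected cost exceeds $V_T$ by at most

$$C\Big(a+\frac Ta\Big)\sum_ex_e^2+CN\Big(a^2+aT^{13/14}+(T^{55/56}+T^{1-4\beta})\log^2T+T_s\log T\Big).$$

Since $\beta\le1/200$, this proves the proposition. ∎

*Proof of Theorem 1.* We first compare the network with its zones, over at most $2T$ slots and from a common initial state.

A global policy, seen from one zone, is a relaxed policy for that zone's model: simulate the rest of the network and treat inflows as additions. By Lemma 1, the sum of the zone optima is at most the global optimum. This holds with or without fairness.

Conversely, run the zone policies as in line 5. By induction, each actual queue is at least its model queue, so every model crossing is an observed actual crossing. The total difference increases only when a model vehicle moves to another zone. By line 1, the actual cost exceeds the sum of the model costs by at most $(2T)^2CN/T^2=O(N)$. In particular,

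$$T\underline J\le V_T\le T\underline J+CN.$$

By the monotonicity in Lemma 1, every policy pays at least $V_T$ in expectation during any $T$ consecutive slots. Hence $V_T/T\le J^*$.

Allowing for the approximation of $\lambda$, line 3 optimizes over a class that contains all $(\sigma/2)$-fair policies and only $2\sigma$-fair ones. Lemma 2 gives $\mathbb E\sum_eX_e^2\le CN$ at the start of every episode. Proposition 1 and the two comparisons then give

$$J(\text{Algorithm 1})\le\underline J+CNT^{-\beta}\log T.$$

This proves (5) for large $C_0$.

A zone has at most $CT^4$ lanes. An initial queue above $2T$ cannot empty during an episode, so truncating it at $2T$ changes the cost by a constant. Backward induction over queue vectors and light histories thus takes $\exp(CT^5)$ operations per zone. By (6), the vector $\sum_{i<R}(P^{\mathsf T})^i\alpha$ approximates $\lambda$ well enough. ∎

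*Proof of Theorem 2.* Lanes of zero flow stay empty and can be ignored. Under any controller, the successive destinations from a lane are independent and identically distributed. By Hoeffding's inequality, $CT^{14}\log(N/\zeta)$ observations per lane estimate all entries of $\alpha$ and $P$ within $T^{-7}$, with probability at least $1-\zeta$. The truncated series then estimates $\lambda$ within $C/T$.

Fix a zone with $N_Z\le CT^4$ lanes and any policy for it. The true and estimated models can be coupled to agree throughout an episode, except with probability $CT^4\cdot T\cdot T^{-7}=CT^{-2}$. From a common initial state, their costs differ by at most $CN_ZT^2$. Optimizing in the estimated model therefore loses at most $CN_Z$ per episode. The proof of Theorem 1 absorbs this loss. ∎

### E. Hardness of Approximation

*Proof of Theorem 3(a).* It is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring violates a fixed fraction of the edges [18]. Take the Cartesian product $G$ of such a graph with a triangle. If the original graph is 3-colorable, so is $G$. An independent set of $G$ is a proper 3-coloring of some of the original vertices.

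So, for an absolute $\varepsilon>0$, it is NP-hard to distinguish two cases for a graph $G$ with $m$ vertices and degree 7:

- $G$ is 3-colorable;
- its independence number satisfies $\iota(G)\le(1/3-\varepsilon)m$.

*The network.* Split the edges greedily into 13 matchings, and put $\ell=4m$. Each vertex becomes a road, that is, a chain of lanes with deterministic routing. Vehicles arrive at its entry lane at rate $\lambda_0=1/3-\varepsilon/2$.

After the entry lane come $K$ identical rounds. Each round has 13 stages, one per matching. In each stage, every road has a *connector* of $5\ell$ lanes followed by a *stretch* of $\ell$ lanes. Two matched roads share the $\ell$ lights of their stretch. They pass these lights in opposite orders, one served in state 0 and the other in state 2. Every other lane has its own light. Thus $N=m(1+78K\ell)$, and each light has load below $2/3$.

To satisfy (A1), draw the stretches of a stage horizontally, at distinct integer heights up to $m$. Separate consecutive stages by a gap of width $m+1$, in which each road changes height along its own vertical line. Each connector then has length between $\ell/4$ and $5\ell$. Space its lanes evenly. Every unit square contains a bounded number of lanes.

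*If $G$ is 3-colorable.* Give the three color classes green at their entries in turn. Each receives $\lceil3\ell/\varepsilon\rceil$ slots, followed by a pause of $2\ell$ slots. At a shared light, the travel times of the two roads differ by less than $\ell$, so their platoons remain separated. This yields a greenwave.

Each entry has green share at least $\lambda_0+\varepsilon/4$ and period $O(\ell)$. Lindley's formula and Hoeffding's inequality bound its mean queue by $O(\ell)$. Hence $J\le|\lambda|+O(m^2)$. This is at most $|\lambda|+N^\gamma$ when $K$ is a large enough power of $m$.

*If $\iota(G)\le(1/3-\varepsilon)m$.* Consider two opposing vehicles in a stretch, crossing light $i$ in slots $a_i$ and $b_i$, with $a_i$ increasing. Say that they *meet* if $a_1<b_1$ and $a_\ell>b_\ell$. Then $a_i<b_i$ and $a_{i+1}>b_{i+1}$ for some $i$. By symmetry, suppose that $b_{i+1}\le a_i$. The second vehicle is then at light $i$ in slot $a_i+1$, and it must wait because of the yellow phase. This waiting slot identifies the other vehicle, which crossed one slot earlier. Therefore the number of meetings is at most the number of waiting slots.

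Take any policy with $J<\infty$, and consider the vehicles that have left by time $t$. Along a subsequence, their expected number is $(\lambda_0m-o(1))t$. Fix a round, and let $S$ be their total waiting in it. Put $w=\ell/4$, and call a vehicle *fast* if it waits at most $w$ slots in this round. At most $S/w$ vehicles are not fast.

Split time into windows of $w$ slots. For one window, let $n_v\le w$ count the fast vehicles of road $v$ that enter the round during it. Any two such vehicles on adjacent roads meet. Moreover,

$$\sum_v\frac{n_v}w-\sum_{uv\in E(G)}\frac{n_un_v}{w^2}\le\iota(G).$$

To see this, select each $v$ independently with probability $n_v/w$, and delete one endpoint of every selected edge. Summing over the windows gives

$$(\lambda_0m-o(1))t\le\iota(G)(t+w)+2\,\mathbb ES/w.$$

Hence $\mathbb ES/t\ge\varepsilon m\ell/16-o(1)$. Summing over the $K$ rounds gives $J\ge|\lambda|+cN$. ∎

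*Proof of Theorem 3(b) and (c).* Let $G$ have maximum degree 3, $m$ edges, and maximum cut size $k^*$. Put a light at each vertex. For each edge, create four separate two-lane routes. They run in either direction, and are served either in state 0 and then state 2, or in state 2 and then state 0. Each has arrival rate $\alpha_0\le1/16$. Thus $N=8m$. We claim that

$$0\le J^*-\alpha_0(14m-2k^*)\le C\alpha_0^2m.\tag{17}$$

*Lower bound.* The appearance of a vehicle at the start of a slot is independent of the light states in that slot. Suppose that its first and second lights need $i$ and $j$ switches to serve it. Then it stays for at least $2+\max(i,j-1)$ slots.

Sum $\max(i,j-1)$ over the four routes of an edge. The sum is 4 if the two states are 0 and 2, and it is 6 if they are equal and even. If either state is odd, the sum is at least 6. This follows from $\max(i,j-1)+\max(j,i-1)\ge i+j$, because the numbers of switches to states 0 and 2 add up to 4 from an odd state and to 2 from an even one. Summing over the edges proves the lower bound.

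*Upper bound.* Assign rest states 0 and 2 according to a maximum cut. Each light counts the vehicles on all routes through it.

- If there are none, it moves to its rest state and stays there.
- If there is one, it moves to the state serving that route and stays there.
- If there are two or more, it switches in every slot.

The leading vehicle of any route leaves within 8 slots. Each route is thus dominated by a single-server queue with service time 8, and its expected content is at most $C\alpha_0$.

Consider a vehicle that appears at time $t$. Except with probability $C\alpha_0$, no other vehicle is on a route through its two lights during $[t-3,t+3]$. In that case it finds both lights at rest and attains the lower bound. In every case it stays at most $8(n+1)$ slots, where $n$ vehicles are ahead of it. Its expected extra time is therefore at most $C\alpha_0$. This proves (17).

For some absolute $c>0$, approximating $k^*$ within $cm$ is NP-hard [19]. Taking $\alpha_0$ to be a small constant proves (b).

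For (c), note that subdividing an edge twice increases the maximum cut by exactly 2. Draw $G$ on a polynomial-size grid, with crossings allowed and boundedly many edges in each unit square. Subdivide every edge an even number of times, so that all links have length between $1/3$ and 1. The resulting network satisfies (A1). With $\alpha_0=c/m$ for the subdivided graph, an approximation of $J^*$ within $\alpha_0/4$ determines $k^*$ by (17). This corresponds to $\delta=c/N^2$. ∎
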